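\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newtheorem{clm}{Claim}

\begin{document}
\title{Blind Scheduling and Noise-Independent Inertia in a Game-Theoretic Model of Norm Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Peyton Young's model a risk-dominant norm spreads through a close-knit network
in linear time, but the constant diverges as the noise vanishes. We ask whether a
scheduler that never observes the agents can remove this divergence. We consider
close-knit graphs of bounded degree with polynomially small separators, which
include all graphs of polynomial growth, and let the population grow before the
noise vanishes. If payoffs have no ties and there are $o(n)$ disjoint groups that
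can sustain the old norm on their own, then one fixed schedule needs only a
constant average number of revisions per agent, independent of the noise. Without
the condition on groups no scheduler achieves this, even an adaptive one. For all
but countably many payoff ratios we determine the optimal exponential dependence on
the noise, for both blind and adaptive schedulers. Finally, we find the order of
the best inertia attainable by random-walk (contagion) schedulers on the cycle.
\end{abstract}

\section{Introduction}

Evolutionary models of equilibrium selection rely on noise in two conflicting
ways. Mistakes must be rare for the population to settle on the risk-dominant
convention. Yet mistakes are also what dislodges the old convention, so the sharper
the prediction, the longer one waits for it to come true.

Ellison \cite{ellison} and Young \cite{young} showed that local interaction removes
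the dependence of this wait on the size of the population. On close-knit graphs
with $n$ vertices, logit dynamics with a large inverse noise parameter $\beta$
converts most agents within $C(\beta)\,n$ revisions. Later bounds dispense with
assumptions on the topology \cite{ky,abpy}, but rely on sufficiently noisy
responses. The dependence on $\beta$ is well understood. On a fixed graph, Montanari
and Saberi \cite{ms} showed that the waiting time is exponential in $\beta$, at a
rate given by a tilted cutwidth. For the related Metropolis dynamics on
$\mathbb{Z}^d$ in a small field, the exact (positive) rate was found by Dehghanpour
and Schonmann \cite{ds} and by Cerf and Manzo \cite{cm}.

In this literature the order of revisions is taken as given. Istrate, Marathe and
Ravi \cite{imr} made the {\em scheduler} the object of study. They separated
schedulers that use the agents' states from those that do not, and introduced a
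{\em contagion} scheduler, in which the opportunity to revise performs a random
walk. Their concern was the harm that a scheduler can do. We ask the opposite
question: {\em how much can a scheduler help if it never sees the state? Can it
make the waiting time independent of the noise?}

A scheduler that sees the state can ask each agent again until she adopts. A
{\em blind} scheduler cannot: asking an agent twice in a row has the same effect as
asking her once. Moreover, one unnoticed mistake may stop a cascade, and such
mistakes can be exponentially more frequent than the ones that start a cascade.

We nevertheless obtain a positive answer. We work with close-knit graphs of bounded
degree with polynomially small separators, and with $n$ large in terms of $\beta$.
Call a set of agents a {\em trap} if each member strictly prefers the old norm when
all members keep it and everybody else has switched.
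\begin{itemize}
\item Our main result (Theorem~\ref{main}) assumes no payoff ties and $o(n)$
disjoint traps; tori of any fixed dimension have this few. It gives one fair
deterministic schedule of length $Kn$ that converts all but an expected fraction
$e^{-c\beta}$ of the agents, for every large $\beta$. Neither $K$ nor the schedule
depends on $\beta$. The condition on traps is necessary, even for adaptive
schedulers (Corollary~\ref{dichotomy}). On tori the random scheduler needs
$e^{\Omega(\beta)}n$ steps.
\item When traps are abundant the wait is exponential in $\beta$.
Theorem~\ref{exponents} gives the optimal rate for adaptive schedulers and, for all
but countably many payoff ratios, for blind ones. The two rates can differ.
\item Contagion cannot replace our schedule. On the cycle, for large $\beta$, the
best contagion scheduler needs $\Theta(n\max\{1,e^{(2r^*-1/2)\beta}\})$ steps,
where $r^*<1/2$ is the adoption threshold (Theorem~\ref{contagion}). It is thus
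independent of the noise exactly when $r^*\le 1/4$.
\end{itemize}
We know of no earlier bound for this model in which the number of revisions per
agent is independent of both $n$ and $\beta$.

The choice of a schedule has been studied for cascades in which each agent decides
only once \cite{ckp}. It also arises in comparisons between random updates and
scans that visit each site once per round \cite{pw,gm}. Our traps are the cohesive
sets of Morris \cite{morris}, which block noiseless best-response dynamics. Our
main tool is the censoring inequality of Peres and Winkler \cite{pw}, used before
to localize Glauber dynamics in \cite{mt,mosselsly}. Maintaining a Gibbs sample by
local repairs is an idea familiar from sampling algorithms, e.g.\ \cite{fvy}. Those
algorithms inspect the sample, which our scheduler may not do.

\section{Preliminaries}

Graphs $G=(V,E)$ are unweighted, have $n$ vertices, and have degrees between $1$
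and a constant $\Delta$. We write $N(v)$ for the set of neighbors of $v$, $N_t(v)$
for the ball of radius $t$ around $v$, and $\partial U$ for the set of vertices
outside $U$ with a neighbor in $U$. Further, $\vol(U)=\sum_{v\in U}\deg v$, and
$e(U)$ is the number of edges inside $U$.

\subsection{Peyton Young's model}

Neighbors play a symmetric coordination game with strategies $\A$ and $\B$. A
unilateral deviation from $(\A,\A)$ loses $1-r^*$ and one from $(\B,\B)$ loses
$r^*$, where $0<r^*<1/2$. After rescaling $\beta$, this covers every such game in
which $\A$ is strictly risk-dominant. A {\em state} is the set $X$ of agents playing
$\A$. When scheduled, agent $v$ chooses $\A$ with probability
\[
\frac{1}{1+e^{\beta\ell(v,X)}},\qquad\mbox{where }\ \ell(v,X)=r^*\deg v-|N(v)\cap X|.
\]
There are {\em no ties} if $r^*\deg v$ is never an integer. We realize step $t$
using an independent uniform variable $\xi_t\in[0,1]$: the agent chooses $\A$ when
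$\xi_t$ is at most the probability above. For a given schedule, this coupling
preserves inclusion between states.

Let $H_r(X)=r\,\vol(X)-e(X)$ and $H=H_{r^*}$. An update of $v$ resamples her
strategy from the Gibbs distribution $\mu(X)\propto e^{-\beta H(X)}$, given all the
others. We will often use the inequalities
\begin{align}
H_r(X\cup Y)+H_r(X\cap Y)&\le H_r(X)+H_r(Y),\label{submod}\\
H_r(Y)-H_r(X)&\le H_{r'}(Y)-H_{r'}(X)-(r'-r)|Y\setminus X|,\label{tilt}
\end{align}
where the second requires $X\subseteq Y$ and $r\le r'$. The system is monotone, so
Theorem~1.1 of \cite{pw}, applied to the bottom state, gives the following.

\begin{proposition}[Censoring]\label{censor}
Start from $X=\emptyset$. The state obtained by updating the agents of a finite
word over $V$, in order, stochastically dominates the state obtained from any
subsequence of that word.
\end{proposition}

\subsection{Schedulers and inertia}

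\begin{definition}
A scheduler picks one agent per step. An {\em adaptive} scheduler may use the whole
history. A scheduler is {\em blind} if its sequence of agents is independent of the
initial state and of the variables $\xi_t$. We consider three kinds of blind
schedulers.
\begin{itemize}
\item The {\em random} scheduler picks agents independently and uniformly.
\item A {\em periodic} scheduler repeats a fixed word in which every agent occurs.
\item A {\em contagion} scheduler starts at some vertex and, after scheduling $v$,
draws the next agent from a distribution $\mathcal{D}_v$ on $V$.
\end{itemize}
\end{definition}

In the terminology of \cite{imr}, a periodic scheduler of period $O(n)$ is
non-adaptive and worst-case $O(1)$-fair. Each update preserves $\mu$, and hence so
does each blind scheduler.\footnote{In particular, under contagion the product of
$\mu$ with a stationary distribution of the walk is stationary, contrary to a remark
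in \cite{imr}.} What is at stake is therefore speed.

\begin{definition}
For $0<p<1$, the {\em $p$-inertia} $I_p$ is the maximum, over initial states, of the
expected number of steps until at least $(1-p)n$ agents play $\A$. Let $\G=(G_n)$ be
an infinite family of graphs, indexed by their number of vertices. The {\em cost} of
a class of schedulers on $\G$ is
\[
\cost(p,\beta)=\limsup_{n\to\infty}\ \inf\, I_p/n,
\]
where the infimum is over the schedulers for $G_n$ in the class. The class has
{\em bounded cost} if $\sup_p\limsup_{\beta\to\infty}\cost(p,\beta)<\infty$. Its
{\em upper exponent} is $\sup_p\limsup_{\beta\to\infty}\beta^{-1}\ln\cost(p,\beta)$.
Its {\em lower exponent} is defined in the same way with $\liminf_{\beta\to\infty}$.
\end{definition}

Since $I_p\ge(1-p)n$, exponents are nonnegative.

\subsection{Local families and traps}

A set $S$ is {\em $r$-close-knit} if, for every $D\subseteq S$, at least
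$r\,\vol(D)$ of the edges inside $S$ touch $D$. Equivalently, $H_r(S)\le H_r(Y)$ for
all $Y\subseteq S$.

\begin{definition}
A family $\G$ of bounded degree is {\em local} if there are constants
$r_0\in(r^*,1/2)$, $k$, $c_0$ and $\alpha\in(0,1]$ such that in each of its graphs:
\begin{enumerate}
\item[(a)] every vertex $v$ lies in an $r_0$-close-knit set $T_v$ of size at most $k$;
\item[(b)] for every real $s\ge1$ there is a set $Z(s)$ of at most $c_0ns^{-\alpha}$
vertices whose removal leaves components of size at most $s$.
\end{enumerate}
\end{definition}

Condition (a) is Young's. Components of close-knit sets are close-knit, so we take
$T_v$ connected, and then $T_v\subseteq N_k(v)$. Condition (b) holds, for instance,
for planar graphs \cite{lt}. A family has {\em polynomial growth} if
$|N_t(v)|\le C(t+1)^d$ for some constants $C,d\ge 1$.

\begin{lemma}
A family of polynomial growth is local for every $r^*<1/2$.
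\end{lemma}

\begin{proof}
(a) Fix $r\in(r^*,1/2)$ and let $S$ minimize $H_r$ over the subsets of $N_t(v)$. It
is $r$-close-knit. Suppose that $v\notin S$. Put $D_i=N_i(v)\setminus S$, and let
$b_i$ count the edges from $D_i$ to $D_{i+1}\setminus D_i$. For $i\le t$,
\[
0\le H_r(S\cup D_i)-H_r(S)\le r\,\vol(D_i)-(\vol(D_i)-b_i)/2 .
\]
Thus $\vol(D_{i+1})\ge\vol(D_i)+b_i\ge(2-2r)\vol(D_i)$. This contradicts polynomial
growth if $t$ is a large enough constant.

(b) Given $\delta\in(0,1)$, pick a vertex $v$ and the least $t$ with
$|N_{t+1}(v)|\le(1+\delta)|N_t(v)|$. Then $t=O(\delta^{-2})$. Put the sphere of radius
$t+1$ into the separator, delete $N_{t+1}(v)$, and repeat in the remaining graph. The
separator has at most $\delta n$ vertices and leaves components of size
$O(\delta^{-2d})$. \qed
\end{proof}

We use two measures of how well a set of $\B$-players resists when all other agents
play $\A$. The second is, up to normalization, the tilted cutwidth of \cite{ms}.

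\begin{definition}
The {\em stiffness} of a nonempty set $D$ is
$\lambda(D)=\min_{v\in D}\ell(v,V\setminus D)$. Its {\em $r$-depth} is
\[
\Gamma_r(D)=\min_{\mathrm{orderings\ of\ }D}\ \max_{\mathrm{prefixes\ }P}\
\bigl[H_r((V\setminus D)\cup P)-H_r(V\setminus D)\bigr],
\]
where the empty prefix is included. A {\em trap} is a set of positive stiffness, and
$\tau(G)$ is the largest number of pairwise disjoint traps.
\end{definition}

The set $V$ is a trap, so $\tau(G)\ge1$. Each component of a set is at least as stiff
as the set itself. On the torus $\mathbb{Z}_L^d$ we have $\tau\le n/L$. Indeed, a set
of fewer than $L$ vertices misses a coordinate hyperplane in each direction. After
cutting along these, its lexicographically last vertex has at least half of its
neighbors outside the set.

\section{Results}

We begin with the obstacles that the three types of scheduler face.

\begin{theorem}\label{lower}
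The following hold.

(i) There are $c,\beta_0>0$, depending on $\Delta$ and $r^*$, such that the random
scheduler has $I_p\ge c\beta n$ for $p\le1/2$ and $\beta\ge\beta_0$. On a family of
polynomial growth $I_p\ge e^{c\beta}n$, with constants that also depend on the family.

(ii) Let $\gamma\ge0$ and $\delta>0$. If $G$ contains at least $2\delta n$ disjoint
sets of stiffness greater than $\gamma$, then every adaptive scheduler has
$I_p\ge\delta\,2^{-2-1/\delta}e^{\gamma\beta}n$ for $p\le\delta/2$.

(iii) For blind schedulers, (ii) holds with $r^*$-depth in place of stiffness.
\end{theorem}

\begin{proof}
We start from $X=\emptyset$. An agent {\em adopts} when she first chooses $\A$.

(i) Run $Ln$ steps, where $L\ge1$ is an integer, and let $h=6\Delta L$. If $v$ adopts,
then there is a path ending at $v$ whose vertices adopt in order, the first of them
with no neighbor playing $\A$. The probability that such a path has at least $h$
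edges is at most $\Delta^h\binom{Ln}{h}n^{-h}\le(e/6)^h\le1/8$. The probability that
some agent of $N_h(v)$ adopts with no neighbor playing $\A$ is at most
$|N_h(v)|Le^{-r^*\beta}$. This is at most $1/8$ for some $L=\Omega(\beta)$, and under
polynomial growth for some $L=e^{\Omega(\beta)}$. By Markov's inequality $n/2$ agents
have then adopted with probability at most $1/2$, so $I_p\ge Ln/2$.

(ii) Keep only the sets of size at most $1/\delta$; there are at least $\delta n$ of
them. Call a set {\em converted} once all its members have played $\A$
simultaneously. The target state requires at least $\delta n/2$ converted sets. By
Markov's inequality it suffices to prove that
\begin{equation}\label{converted}
\mathrm{E}[\mbox{number of sets converted by time }t]\le 2^{1/\delta}e^{-\gamma\beta}t .
\end{equation}
While no member of one of our sets plays $\A$, an update in that set produces $\A$
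with probability at most $e^{-\gamma\beta}$. This gives (\ref{converted}).

(iii) We again prove (\ref{converted}). Condition on the schedule and fix one of the
sets $D$. The process is dominated by the one in which $V\setminus D$ is frozen at
$\A$. Describe the latter by the set $P\subseteq D$ of $\A$-players, and let
$f(P)=H((V\setminus D)\cup P)-H(V\setminus D)$. The measure $e^{-\beta f}$ is invariant
under every update and bounds the initial distribution pointwise. So, after any given
update in $D$, we have $f>\gamma$ with probability at most $2^{|D|}e^{-\gamma\beta}$.
Summing over updates and sets gives (\ref{converted}), provided that $D$ cannot be
reached from $\emptyset$ while keeping $f\le\gamma$.

This holds because optimal paths can be taken monotone (compare \cite{ms}); we give
the argument of Bienstock and Seymour \cite{bs}. Suppose that
$\emptyset=P_0,\ldots,P_t=D$ satisfies $|P_i\setminus P_{i-1}|\le1$ and
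$f(P_i)\le\gamma$. Among such sequences of this length, minimize first $\sum f(P_i)$
and then $\sum|P_i|$. Let $1<i<t$. We have $f(P_{i-1}\cup P_i)\ge f(P_i)$, or else the
union could replace $P_i$. By (\ref{submod}), $f(P_{i-1}\cap P_i)\le f(P_{i-1})$. The
intersection can therefore replace $P_{i-1}$, and minimality forces
$P_{i-1}\subseteq P_i$. Hence $\Gamma_{r^*}(D)\le\gamma$, a contradiction. \qed
\end{proof}

\subsection{Main result: inertia that does not depend on the noise}

\begin{theorem}\label{main}
Let $\G$ be a local family with no ties. There are constants $K,c,\beta_0>0$ such that
every $G\in\G$ has a periodic scheduler, of period at most $Kn$ and not depending on
$\beta$, with the following property. If
\[
\beta_0\le\beta\le c\ln\bigl(n/\tau(G)\bigr),
\]
then, from any initial state, the expected fraction of $\B$-players is at most
$e^{-c\beta}$ at all times from the end of the first period on. Moreover,
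$I_p\le2Kn$ for these $\beta$ and all $p\ge2e^{-c\beta}$.
\end{theorem}

\begin{corollary}\label{dichotomy}
On a local family with no ties the following are equivalent: (a) $\tau(G_n)=o(n)$;
(b) periodic schedulers have bounded cost; (c) adaptive schedulers have bounded cost.
\end{corollary}

Indeed, (a) implies (b) by Theorem~\ref{main}, and (b) trivially implies (c).
Stiffness takes only finitely many values, so all traps have stiffness greater than
some $\gamma>0$. Thus (c) implies (a) by Theorem~\ref{lower}(ii).

The schedule first spends a long time on a sparse set of seeds. It then moves a window
of constant radius through the graph, in the order of a best-response cascade. We do
not try to eliminate mistakes. Instead we keep the converted region close to its own
Gibbs distribution. Mistakes are sparse under that distribution, and further updates
do not make them accumulate. The key fact is that a constant number of blind updates
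extends it by one vertex with an error that is an arbitrarily high power of
$e^{-\beta}$.

Fix $\rho\in(r^*,r_0]$ and let $\eta=\rho-r^*$.

\begin{definition}
For $\gamma\ge0$, a set $M$ is a {\em $\gamma$-step from $S$} if it has an ordering
such that, for all $X\supseteq S$ and all prefixes $P$,
\[
H_\rho(X\cup M)\le H_\rho(X)\qquad\mbox{and}\qquad H(X\cup P)\le H(X)+\gamma .
\]
A {\em free step} from $S$ is a singleton $\{v\}$ with $|N(v)\cap S|\ge\rho\deg v$.
A {\em chain of radius $\kappa$} is a sequence of sets $M_i\subseteq N_\kappa(v_i)$,
$1\le i\le q$, in which $M_i$ is a step from $S_{i-1}=M_1\cup\dots\cup M_{i-1}$. We
call $v_i$ the {\em center} of $M_i$.
\end{definition}

A free step is a $0$-step. By (\ref{submod}), $T_v$ is a $k\Delta$-step from any set.
Given a radius $R$, the {\em session} $(v,t)$ is the word that lists $N_R(v)$, in any
order, $t$ times. Every word of length at most $t$ over $N_R(v)$ is a subsequence of it.

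\begin{lemma}\label{growth}
Let $\kappa,m\ge1$ be integers and $R=\kappa+m$. There are constants $C_1,\beta_0$,
depending only on $\Delta,\eta,\kappa,m$, such that the following holds for
$\beta\ge\beta_0$. Take a chain of radius $\kappa$ and integers $t_1,\ldots,t_q$ such
that, for each $i$, either
\begin{enumerate}
\item[(a)] all steps meeting $N_R(v_i)$ are free, and $t_i\ge C_1$; or
\item[(b)] for some $\gamma\ge 0$, all steps meeting $N_R(v_i)$ are $\gamma$-steps,
and $t_i\ge C_1\beta e^{\gamma\beta}$.
\end{enumerate}
From any initial state, run any word that contains the concatenation of the sessions
$(v_1,t_1),\ldots,(v_q,t_q)$ as a subsequence. At the end, each agent of $S_q$ plays
$\B$ with probability at most $C_1(e^{-\eta\beta}+qe^{-m\eta\beta})$.
\end{lemma}

\begin{proof}
Let $w=(\Delta+1)^R$, which bounds the size of a ball of radius $R$. Let $\mu_i$ be
$\mu$ conditioned on $X\subseteq S_i$. It is preserved by updates inside $S_i$, and
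$\mu_0$ is concentrated on $\emptyset$. Put $\zeta=2^\Delta e^{-\eta\beta}$, and take
$\beta_0\ge1$ so large that $\zeta\le1/2$. Distances between distributions are in total
variation.

\begin{clm}\label{peierls}
For $F\subseteq S_i$ we have $\mu_i(X\cap F=\emptyset)\le2\zeta^{|F|}$.
\end{clm}

For $Y\subseteq S_i$, the definition of a step gives
$H_\rho(Y)\ge H_\rho(Y\cup S_1)\ge\dots\ge H_\rho(S_i)$. By (\ref{tilt}),
$H(S_i\setminus D)-H(S_i)\ge\eta|D|$ for all $D\subseteq S_i$.

Given $X\subseteq S_i$ disjoint from $F$, let $D$ be the union of the components of
$S_i\setminus X$ that meet $F$. Since $\partial D\cap S_i\subseteq X$,
\[
H(X)-H(X\cup D)=H(S_i\setminus D)-H(S_i)\ge\eta|D| .
\]
For fixed $D$ the map $X\mapsto X\cup D$ is injective, so $D$ occurs with probability
at most $e^{-\eta\beta|D|}$. There are at most $2^{\Delta j}$ candidates for $D$ of size
$j$: explore $D$ starting from $F$, and record for each vertex which of its neighbors
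are in $D$. Summing over $j\ge|F|$ proves the claim.

\begin{clm}\label{forget}
Let $W\subseteq S_i\cap N_R(v_i)$ and
$\Omega_W=\{X: S_i\setminus W\subseteq X\subseteq S_i\}$. There is a random word over
$W$, independent of the state and of length at most $t_i/m$, whose transition kernel
$Q_W$ satisfies $\|Q_W(X,\cdot)-Q_W(Y,\cdot)\|=O(e^{-m\eta\beta})$ for all
$X,Y\in\Omega_W$.
\end{clm}

We may assume that $W\ne\emptyset$. In case (a), order the vertices of $W$ by the first
step that contains them, and make $m$ passes in this order. Consider the turn of a
vertex whose first step is $M_h$. If nobody has chosen $\B$ so far in this pass, then
all of $S_{h-1}$ plays $\A$, so she chooses $\B$ with probability at most
$e^{-\eta\beta}$. From any state of $\Omega_W$, a pass therefore ends in the state $S_i$
with probability at least $1-we^{-\eta\beta}$. After $m$ passes the distance is at most
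$(we^{-\eta\beta})^m$.

In case (b), update independent uniform vertices of $W$. This chain is reversible with
respect to $\pi=\mu(\cdot\mid\Omega_W)$. Its spectrum is nonnegative, since it is an
average of orthogonal projections. We bound its gap by paths, as in \cite{hs}. From
$X\in\Omega_W$, go to $S_i$ by adding the missing vertices of $M_1,\ldots,M_i$ in order.
Only steps that meet $W$ contribute, and by (\ref{tilt}) a completed step does not
increase $H$. So the path has at most $w$ edges, and each state $Y$ on it has
$\pi(Y)\ge e^{-\gamma\beta}\pi(X)$. An edge $\{Y,Y'\}$ has weight at least
$\min\{\pi(Y),\pi(Y')\}/(2w)$ in the Dirichlet form $\mathcal{E}$. By Cauchy--Schwarz,
every function $\phi$ satisfies
\[
\mathrm{Var}_\pi(\phi)\le\sum_X\pi(X)\bigl(\phi(X)-\phi(S_i)\bigr)^2
\le2^{w+1}w^2e^{\gamma\beta}\,\mathcal{E}(\phi,\phi).
\]
After $t$ updates the distance to $\pi$ is thus at most
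$\pi_{\min}^{-1/2}\exp(-te^{-\gamma\beta}/(2^{w+1}w^2))$. Since
$\pi_{\min}\ge2^{-w}e^{-\beta\Delta w}$, some $t=O(\beta e^{\gamma\beta})$ suffices. This
proves the claim, for $C_1$ large enough.

\begin{clm}\label{extend}
There is a random word over $N_R(v_i)$, independent of the state and of length at most
$t_i$, that takes $\mu_{i-1}$ to within distance $O(e^{-m\eta\beta})$ of $\mu_i$.
\end{clm}

For $1\le j\le m$ define windows and shells by
\[
W_j=S_i\cap N_{\kappa+j-1}(v_i),\qquad L_j=\{u\in S_i:\dist(u,v_i)=\kappa+j\}.
\]
Since $M_i\subseteq W_1$, the sets $S_{i-1}$ and $S_i$ agree outside $W_1$. Our word
applies $Q_{W_1},\ldots,Q_{W_m}$, in this order. It preserves $\mu_i$, so it is enough
to couple the runs started from $X\sim\mu_{i-1}$ and from $Y\sim\mu_i$.

First take $X$ and $Y$ independent, and let $J$ be the least $j$ with
$L_j\subseteq X\cap Y$. If there is no such $j$, then each of the $m$ disjoint shells
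has a vertex missing from $X$ or from $Y$. By Claim~\ref{peierls} this has probability
at most $(2w)^m\cdot4\zeta^m$.

The event $J=j$ is determined by the restrictions of $X$ and $Y$ to $W_j\cup L_j$. No
edge joins $W_j$ to $S_i\setminus(W_j\cup L_j)$. Hence, given these restrictions and
$J=j$, the remaining parts of $X$ and $Y$ have the same distribution. Overwrite the
remaining part of $Y$ by that of $X$. This does not change the law of $Y$. Now $X$ and
$Y$ agree outside $W_J$, and both contain $L_J$.

The first $J-1$ stages update only vertices of $W_J$, so they preserve both
properties. During stage $J$, each vertex of $\partial W_J$ either lies in $L_J$ and
plays $\A$, or lies outside $S_i$ and plays $\B$. This stage therefore acts on $W_J$
exactly as it does on $\Omega_{W_J}$. By Claim~\ref{forget} we can couple it so that the
two states become equal, except with probability $O(e^{-m\eta\beta})$. We couple later
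stages identically. This proves the claim.

\medskip
Concatenate the words of Claim~\ref{extend} for $i=1,\ldots,q$, chosen independently,
and start from $\emptyset$. The result is within distance $O(qe^{-m\eta\beta})$ of
$\mu_q$. Under $\mu_q$, an agent of $S_q$ plays $\B$ with probability at most $2\zeta$.
Every realization of the concatenation is a subsequence of the word in the lemma, so
Proposition~\ref{censor} transfers the bound to that word. Monotonicity extends it to
all initial states. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Since there are no ties, we can choose $\rho\in(r^*,r_0]$ such that
$\lceil r^*\deg v\rceil\ge\rho\deg v$ for all $v$. We use Lemma~\ref{growth} with
\begin{equation}\label{params}
\kappa=k,\qquad g=k\Delta+1,\qquad m=1+\Bigl\lceil\frac{g+1}{\alpha\eta}\Bigr\rceil .
\end{equation}

{\em The order of the cascade.} Let $\tau=\tau(G)$ and $s=\sqrt{n/\tau}$. Let $Z^*$
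consist of $Z(s)$ and of all components of $G-Z(s)$ that contain a trap. Then
\[
|Z^*|\le c_0ns^{-\alpha}+\tau s\le(c_0+1)\,n\,(\tau/n)^{\alpha/2}.
\]
Components of traps are traps, so $V\setminus Z^*$ contains no trap. We can therefore
list it as $u_1,u_2,\ldots$ in such a way that $u_i$ has at least $r^*\deg u_i$, and
hence at least $\rho\deg u_i$, neighbors in $Z^*\cup\{u_1,\ldots,u_{i-1}\}$.

{\em The seeds.} The scheduler does not know $\beta$, so it prepares for all scales at
once. A {\em level} is an integer $j$ with $1\le j\le\alpha\ln(n/\tau)/(2g+2)$. For each
level put $s_j=e^{(g+1)j/\alpha}$ and $Z_j=Z^*\cup Z(s_j)$. Then
$|Z_j|\le(2c_0+1)\,n\,e^{-(g+1)j}$. Define
\[
t(v)=\lceil C_1\rceil+\sum_{\mathrm{levels\ }j:\ \dist(v,Z_j)\le R+k}\lceil C_1e^{gj}\rceil .
\]

{\em The schedule.} A period consists of the sessions $(v,t(v))$ for all $v\in V$, in
any order, followed by the sessions $(u_1,t(u_1)),(u_2,t(u_2)),\ldots$ Its length is
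\[
O\Bigl(n+\sum_j|Z_j|e^{gj}\Bigr)=O\Bigl(n+n\sum_je^{-j}\Bigr)=O(n).
\]

{\em Analysis.} If $\beta_0\ge1$ and $c\le\alpha/(4g+4)$, then $j=\lceil\beta\rceil$ is
a level. Let $U$ be a component of $G-Z_j$. Form a chain that starts with the sets $T_z$
for $z\in\partial U$, centered at $z$ and taken in the order of the first part of the
period. Continue with the singletons $\{u_i\}$ for $u_i\in U$, in order. These are free
steps, because each neighbor of $u_i$ in $Z^*\cup\{u_1,\ldots,u_{i-1}\}$ either lies in
$\partial U$ or is an earlier vertex of $U$.

If a center $v$ has $\dist(v,Z_j)>R+k$, then none of the sets $T_z$ meets $N_R(v)$, and
condition (a) of Lemma~\ref{growth} holds. Otherwise
$t(v)\ge C_1e^{g\beta}\ge C_1\beta e^{k\Delta\beta}$, and condition (b) holds with
$\gamma=k\Delta$. The chain has length $q\le(\Delta+1)s_j=O(e^{(m-1)\eta\beta})$. So, at
any time from the end of the first period on, each agent of $U$ plays $\B$ with
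probability $O(e^{-\eta\beta})$.

This holds for every $U$, and $|Z_j|=O(ne^{-\beta})$. The expected fraction of
$\B$-players is therefore at most $e^{-c\beta}$ if $c\le\eta/2$ and $\beta_0$ is large.
For $p\ge2e^{-c\beta}$, Markov's inequality shows that each period ends with at least
$(1-p)n$ agents playing $\A$ with probability at least $1/2$, whatever state it starts
from. Hence $I_p\le2Kn$. \qed
\end{proof}

\subsection{The price of blindness}

When traps are abundant, the best exponents are determined by the sets that occur with
positive density. For a family $\G$ define
\begin{align*}
\Lambda&=\inf\{\gamma\ge0: G_n\mbox{ has only $o(n)$ disjoint sets $D$ with }\lambda(D)>\gamma\},\\
\Gamma(r)&=\inf\{\gamma\ge0: G_n\mbox{ has only $o(n)$ disjoint sets $D$ with }\Gamma_r(D)>\gamma\}.
\end{align*}
By (\ref{tilt}) the function $\Gamma$ is nondecreasing, so it has at most countably many
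discontinuities.

\begin{theorem}\label{exponents}
Let $\G$ be a local family.

(i) The upper and lower exponents of adaptive schedulers both equal $\Lambda$.

(ii) The upper and lower exponents of blind schedulers, and those of periodic
schedulers, lie between $\Gamma(r^*)$ and $\lim_{r\downarrow r^*}\Gamma(r)$. In
particular they all equal $\Gamma(r^*)$ if $\Gamma$ is continuous at $r^*$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{lower}(ii) and (iii). We prove the upper
bounds.

(i) Let $\gamma>\Lambda$. Let $Z$ consist of $Z(s)$ and of the components of $G_n-Z(s)$
that contain a set of stiffness greater than $\gamma$. If $s\to\infty$ slowly enough,
then $|Z|=o(n)$. No subset of $V\setminus Z$ has stiffness greater than $\gamma$, so we
can list $V\setminus Z$ with $\ell(u_i,Z\cup\{u_1,\ldots,u_{i-1}\})\le\gamma$. Go through
$Z$ and then through $u_1,u_2,\ldots$, scheduling each agent until she chooses $\A$. The
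expected time is at most $|Z|(1+e^{\Delta\beta})+n(1+e^{\gamma\beta})$, so the cost is
at most $1+e^{\gamma\beta}$.

(ii) Let $r\in(r^*,r_0]$ and $\gamma>\Gamma(r)$. Take $\rho=(r^*+r)/2$, so that
$r-\rho=\eta$. We first extract steps of bounded size from sets of small depth.

\begin{clm}\label{smallstep}
If $D$ is a component of $G-S$ and $\Gamma_r(D)\le\gamma$, then $D$ contains a nonempty
connected $\gamma$-step from $S$ of size at most $\gamma/\eta+1$.
\end{clm}

For $P\subseteq D$ let $f(P)=H_\rho(S\cup P)-H_\rho(S)$. This value does not change if
$S$ is replaced by $V\setminus D$. By (\ref{tilt}), some ordering of $D$ has
$f(P)\le\gamma-\eta|P|$ on all prefixes. Also $f(D)\le(\rho-1/2)\vol(D)<0$. Call
$M\subseteq D$ {\em good} if $f(M)<0$ and some ordering of $M$ has $f\le\gamma$ on all
prefixes. The shortest prefix of $D$ with $f<0$ is good and has size at most
$\gamma/\eta+1$. Let $M$ be a good set of minimum size, with its ordering.

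Suppose that $Q$ is a prefix of $M$, that $M'$ minimizes $f$ over the subsets of $Q$,
and that $f(M')<0$. For each prefix $P$ of $Q$, inequality (\ref{submod}) gives
\[
f(P\cap M')\le f(P)+f(M')-f(P\cup M')\le f(P)\le\gamma .
\]
So $M'$ is good, and hence $M'=M$. It follows that $M$ is the unique minimizer of $f$
among its subsets, and that $f\ge0$ on all subsets of proper prefixes of $M$.

The set $M$ is connected. Indeed, $f$ is additive over components, and a component
avoiding the last vertex has $f\ge0$, so deleting it would give another minimizer.
Finally, for $X\supseteq S$ and a prefix $P$ of $M$,
\[
H(X\cup P)-H(X)\le H_\rho(X\cup P)-H_\rho(X)\le f(P)-f(X\cap P).
\]
The right side is at most $0$ if $P=M$, and at most $\gamma$ otherwise. This proves the
claim.

\medskip
Use Lemma~\ref{growth} with $\kappa=\max\{k,\lceil\gamma/\eta\rceil+1\}$,
$g=1+\max\{\gamma,k\Delta\}$, and $m$ given by the formula in (\ref{params}). Let
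$s=e^{(g+1)\beta/\alpha}$. Let $Z$ consist of $Z(s)$ and of the components of $G_n-Z(s)$
that contain a set of $r$-depth greater than $\gamma$. For fixed $\beta$ and large $n$,
we have $|Z|\le(c_0+1)ne^{-(g+1)\beta}$.

For each component $U$ of $G_n-Z$, start a chain with the sets $T_z$, $z\in\partial U$.
While $U$ is not covered, some component of the uncovered set lies inside $U$. Append
the step that Claim~\ref{smallstep} provides, centered at any of its vertices. Give a
center $v$ the session $(v,\lceil C_1e^{g\beta}\rceil)$ if $\dist(v,Z)\le R+k$, and the
session $(v,\lceil C_1\beta e^{\gamma\beta}\rceil)$ otherwise. In both cases condition
(b) of the lemma holds.

A period consists of the sessions of all the chains, followed by one pass over $V$. Each
vertex is a center at most $\Delta$ times, so the length of the period is
$O(|Z|e^{g\beta}+n\beta e^{\gamma\beta})=O(n\beta e^{\gamma\beta})$. Each chain has at
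most $(\Delta+1)s$ steps. As in Theorem~\ref{main}, the expected fraction of
$\B$-players after a period is $O(e^{-\eta\beta})$. Therefore
$\cost(p,\beta)=O(\beta e^{\gamma\beta})$ for each $p$ and all large $\beta$. Now let
$\gamma\downarrow\Gamma(r)$ and then $r\downarrow r^*$. \qed
\end{proof}

\begin{example}
Let $\G$ consist of the Cartesian products of $K_4$ with cycles, and let
$2/5<r^*<1/2$. All degrees are $5$. The union of two adjacent copies of $K_4$ has
stiffness $5r^*-1$ and depth at least $(5r^*-1)+(5r^*-2)$, and there are $\Omega(n)$
disjoint such unions. In the other direction, at most four disjoint sets meet every copy
of $K_4$. Any other set can be converted copy by copy, starting next to a copy that it
misses. Within one copy, the increments of $H$ are bounded by a final segment of the
sequence $5r^*-1,\,5r^*-2,\,5r^*-3,\,5r^*-4$, and each such segment has negative sum.
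Hence the adaptive exponent is $5r^*-1$, while the blind exponent is $10r^*-3$, which is
strictly larger.
\end{example}

\subsection{The optimal inertia of contagion on the cycle}

Cycles have no ties and $\tau=1$, so Theorem~\ref{main} applies to them for every
$r^*<1/2$. In contrast, the symmetric walk on the line has inertia $\Omega(n^2)$
\cite{imr}. We now optimize over all walks, allowing arbitrary jumps and dependence on
$n$ and $\beta$.

\begin{theorem}\label{contagion}
Let $G$ be the cycle on $n$ vertices, let $0<p\le1/2$, and put
$\Phi=\max\{1,e^{(2r^*-1/2)\beta}\}$.

(i) Every contagion scheduler has $I_p\ge c\,\Phi n$, where $c>0$ is an absolute
constant.

(ii) The contagion scheduler with $\mathcal{D}_v(v-1)=\mathcal{D}_v(v)=n^{-2}$ and
$\mathcal{D}_v(v+1)=1-2n^{-2}$ has $I_p\le C(p)\,\Phi n$, provided that
$\beta\ge\beta_0(p,r^*)$ and $n\ge n_0(p,r^*,\beta)$.
\end{theorem}

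The walk in (ii) is weakly reversible in the sense of \cite{imr}. Part (i) also covers
every scheduler that repeats a fixed permutation of the agents.

\begin{proof}
An agent with $i$ neighbors playing $\A$ fails to best-respond with probability
$\epsilon_i$, where
\[
\epsilon_0=\frac1{1+e^{2r^*\beta}},\qquad
\epsilon_1=\frac1{1+e^{(1-2r^*)\beta}},\qquad
\epsilon_2=\frac1{1+e^{(2-2r^*)\beta}} .
\]
Note that $\sqrt{\epsilon_1/\epsilon_0}$ is within a factor $\sqrt2$ of
$e^{(2r^*-1/2)\beta}$. Call step $t$ a {\em spark} if $\xi_t\le\epsilon_0$, a {\em slip}
if $\xi_t>1-\epsilon_1$, and a {\em blunder} if $\xi_t>1-\epsilon_2$.

(i) Start from $\emptyset$ and let $T=\lfloor n\sqrt{\epsilon_1/\epsilon_0}/128\rfloor$.
We show that $n/2$ agents adopt by time $T$ with probability at most $1/4$. This gives
$I_p\ge3(T+1)/4$, which suffices together with $I_p\ge n/2$. We may assume that $T\ge1$.

Let $a_y$ be the expectation of the minimum of $T$ and the return time of the walk from
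$y$ to $y$. Call $y$ {\em fast} if $a_y<n/64$, and {\em slow} otherwise. By Wald's
identity, the $T$ steps beginning with the first visit to $y$ contain at least $T/a_y$
visits to $y$ in expectation. Therefore
\[
\sum_y\Pr[y\mbox{ is scheduled by time }T]\cdot T/a_y\le2T,
\]
and the expected number of fast agents scheduled by time $T$ is at most $n/32$.

If $x$ is scheduled at time $t$, define the {\em right front} from $t$ as follows. Put
$\theta_0=t$, and let $\theta_i$ be the first step after $\theta_{i-1}$ that schedules
$x+i$ and is not a slip. The front {\em reaches} $x+i$ if $\theta_i\le T$. Define left
fronts symmetrically. If the first visit to $x+i$ after $\theta_{i-1}$ is a slip, then
the front has to wait for the walk to return there; if there is no visit, it waits
forever. By the strong Markov property, on the event $\theta_{i-1}\le T$,
\[
\mathrm{E}\bigl[\min\{\theta_i-\theta_{i-1},T\}\mid\mbox{history up to }\theta_{i-1}\bigr]
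\ge\epsilon_1a_{x+i}.
\]
The sum of these truncated increments, over all $i$ with $\theta_{i-1}\le T$, is at most
$2T$. So a front reaches at most $128\,T/(\epsilon_1n)$ slow agents in expectation.

Call an adopter {\em late} if both her neighbors adopted before her, and {\em early}
otherwise. The right neighbor of a late adopter is early, so at any time at least half
of the adopters are early. An early adopter who does not adopt at a spark adopts at a
step that is not a slip, next to exactly one previous adopter. That neighbor is early
too. Tracing back, we find an arc of agents who adopt in order, the first at a spark and
none of the others at a slip. By induction along the arc, the corresponding front from
that spark reaches each of the others no later than her adoption.

The fronts from time $t$ are independent of $\xi_t$. Hence the expected number of early
adopters by time $T$ is at most
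\[
\frac n{32}+T\epsilon_0\Bigl(1+\frac{256\,T}{\epsilon_1n}\Bigr)
\le\frac n{32}+\frac n{128}+\frac n{64}<\frac n{16}.
\]
The probability of having $n/4$ early adopters is thus at most $1/4$, as required.

(ii) First let the scheduler sweep through $1,\ldots,n$ repeatedly, from any initial
state. Let $L=\lceil\omega\max\{1,\sqrt{\epsilon_1/\epsilon_0}\}\rceil$, where $\omega$
is a large constant. Consider an agent $y$ such that the interval
$I=[y-5L/\epsilon_1,\,y+5L/\epsilon_1]$ lies in $[2,n-1]$. We show that she plays $\A$
after $2L$ sweeps with probability $1-O(1/\omega)-o(1)$, where $o(1)$ refers to
$\beta\to\infty$.

The probability of a blunder in $I$ during these sweeps is
$O(L^2\epsilon_2/\epsilon_1)=o(1)$, since $r^*<1/2$. Except with probability
$e^{-\omega^2/4}$, one of the first $L$ sweeps has a spark at some
$x\in[y-L/(4\epsilon_1),y]$. Take the first such spark, and set $l=h=x$ at the end of
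its sweep. In each later sweep, replace $l$ and $h$ by
\begin{align*}
l'&=\min\{z\ge l-1:\mbox{the update of $z$ is not a slip}\},\\
h'&=\min\{z\ge h:\mbox{the update of $z$ is a slip}\}-1 .
\end{align*}
(To make this well defined, attach independent dummy variables $\xi$ to the integers
outside $[1,n]$.) Each of $l$ and $h$ is a random walk whose increment is $-1$ plus a
nonnegative geometric variable. That variable has mean $\epsilon_1/(1-\epsilon_1)$ for
$l$ and mean $(1-\epsilon_1)/\epsilon_1$ for $h$.

Recall the maximal inequality $\Pr[\exists j:Y_1+\dots+Y_j\ge zj]\le\mathrm{E}Y_1/z$ for
i.i.d.\ nonnegative variables. Apply it with $z=1$ to the geometric variables of $l$,
and with $z=1/2$ to the indicators of $h'\le h$. It shows that, with probability
$1-O(\epsilon_1)$, we have $l<x\le h$ after every later sweep. By Chebyshev's
inequality, the final value of $h-x$ lies in $[L/(4\epsilon_1),4L/\epsilon_1]$ with
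probability $1-O(1/L)$. Neither walk decreases by more than one per sweep. So on these
events $[l,h]$ always stays within $I$, and at the end it contains $y$.

On the same events, if there is no blunder in $I$, all of $[l,h]$ plays $\A$ after each
sweep. This follows by induction. Agent $l'$ does not slip, and her right neighbor lies
in $[l,h]$. Each agent strictly between $l'$ and $h$ then sees two neighbors playing $\A$
and does not blunder. Each agent from $h$ to $h'$ sees her left neighbor playing $\A$ and
does not slip. This proves the assertion about $y$.

Choose $\omega=\omega(p)$, then $\beta$, and then $n$ large enough that the expected
fraction of $\B$-players after $2L$ sweeps is at most $p/4$. The walk in (ii) makes $2Ln$
consecutive forward moves with probability $1-O(L/n)$. So each block of $2Ln$ steps
reaches the target with probability at least $1/2$, from any state and any position of
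the walk. Hence $I_p\le4Ln$. \qed
\end{proof}

\section{Conclusions}

On local families with few traps and no ties, the slowdown of norm diffusion in a large
population at small noise is caused by the order of revisions. A fixed schedule removes
it, without knowing either the state or the noise level. Observing the state lowers the
exponent on some networks with many traps, but on local families without ties it never
turns an unbounded cost into a bounded one. Memory does matter: on the cycle with
$r^*>1/4$, a scheduler that remembers only the last agent is exponentially slower in
$\beta$ than the best blind one.

Our constant $K$ bounds the average number of revisions, and agents near the seeds
revise much more often. We do not know whether the number of revisions can be bounded
for every agent. Nor do we know whether blind and adaptive schedulers have bounded cost
on the same close-knit families when the separator condition is dropped.

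\end{document}
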